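\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Req}{R_{\rm e}}
\newcommand{\FN}{F_{\rm N}}
\newcommand{\FL}{F_{\rm L}}
\def\QED{\hfill$\Box$}

\begin{document}
\title{Equivocation at Full Capacity for the Gaussian Wire-Tap Channel with a Helping Interferer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much equivocation a helping interferer can provide when the sender gives up none of its point-to-point capacity. For the real scalar Gaussian channel with nonzero gains and average power constraints, we derive a closed-form achievable value, the better of noise forwarding and a lattice scheme. This value is optimal whenever the sender's link to the eavesdropper is no stronger than its link to the receiver. It is also optimal whenever it is at least one bit per channel use, except possibly when two ratios of signal-to-noise ratios both lie between $1$ and $4/3$, where the gap is below $0.044$ bit. These results hold at finite power, and they include channels on which the lattice scheme is optimal while Gaussian noise forwarding gives no equivocation. We also find the high-power limit for all nonzero gains. Under a strong interference condition and the same one-bit condition, we find the entire capacity-equivocation region. Finally, a small discrete example shows that a rate-equivocation region of Marina, Yagi and Poor is not achievable as stated.
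\end{abstract}

\begin{IEEEkeywords}
Wire-tap channel, helping interferer, rate-equivocation region, corner point, secrecy capacity, lattice codes, entropy power inequality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{his} paper studies the secrecy that cooperation can provide when it is not allowed to cost any rate. The model is the wire-tap channel with a helping interferer. Lai and El Gamal \cite{LE} introduced noise forwarding for this channel: the helper sends a dummy codeword, which the receiver decodes. Tang et al.\ \cite{TLSP} added the option of leaving it undecoded. Marina, Yagi and Poor \cite{MYP} turned to the part of the rate-equivocation region in which the message rate exceeds the equivocation. Following Csisz\'ar and K\"orner \cite{CK}, they gave the sender a public layer $Q_1$, and they discussed what this layer contributes.

That part of the region ends at the point where the sender transmits at capacity. On the Gaussian wire-tap channel without a helper, the equivocation there equals the secrecy capacity \cite{LH}. With a helper there is a conflict, since the signal that confuses the eavesdropper also reaches a receiver who has no rate to spare. We ask for the largest equivocation at this corner point.

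Later work on the Gaussian helper channel has concentrated on the secrecy capacity. He and Yener \cite{HY} showed that structured codes outperform Gaussian ones. Xie and Ulukus \cite{XU} found the secure degrees of freedom for almost all gains. Chen and Geng \cite{CG} found the generalized degrees of freedom of the symmetric channel, and Fritschek and Wunder \cite{FW} derived bounds through deterministic models. The closest achievability result is that of Ren et al.\ \cite{RGWG}, who applied the scaled compute-and-forward of Zhu and Gastpar \cite{ZG} to jamming an untrusted relay. We are not aware of an earlier determination of the corner point.

Our main result is a formula for it. The formula is exact when the eavesdropper hears the sender no better than the receiver does. It is also exact when its value is at least one bit, outside a narrow window of gains where the gap is below $0.044$ bit. Below one bit the formula is not always exact, and we give a partial result.

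Several ingredients come from earlier work. The quadratic form in our lattice rate is, up to normalization, the effective noise of \cite{ZG,RGWG}, and Gaussian shaping on a random lattice coset appears in \cite{CDL}. That interference with a capacity-achieving code must be decodable is the phenomenon behind Costa's corner point of the interference channel. We use the argument of Polyanskiy and Wu \cite{PW}; see also \cite{BPS}, and \cite{BSPS} for optimal wire-tap codes. This alone does not settle our problem, because two decodable codes can align at the eavesdropper. To bound the benefit of alignment, we split a Sato-type bound (as used in \cite{TLSP}) into two steps. Any departure of the interference from Gaussianity improves the first step by at least as much as it worsens the second.

Section~\ref{sec:prel} gives the model and the known regions. Section~\ref{sec:corner} presents the corner point, and Section~\ref{sec:region} the entire region under strong interference. Section~\ref{sec:note} is a note on the layer $Q_1$, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

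\section{Preliminaries}\label{sec:prel}

\subsection{The Gaussian Wire-Tap Channel with a Helping Interferer}

Over $n$ channel uses, the receiver and the eavesdropper observe
\begin{equation}\label{eq:channel}
Y=a_1X_1+a_2X_2+N_Y,\qquad Z=b_1X_1+b_2X_2+N_Z,
\end{equation}
where $N_Y,N_Z$ are standard Gaussian vectors in $\mathbb R^n$. The inputs satisfy $\E\|X_j\|^2\le n$, so the powers are absorbed into the gains. Throughout, all four gains are real and nonzero. By changing the signs of the inputs we take $b_1,b_2>0$.

The message $W_1$ is uniform on a finite set. The sender's input $X_1$ is a function of $W_1$ and of private randomness. The helper's input $X_2$ is a function of an independent dummy message $W_2$. The private randomness and $W_2$ range over finite sets of unrestricted size. Logarithms are natural, so one bit is $\log 2$. We write $C(t)=\frac12\log(1+t)$ and $[t]^+=\max\{t,0\}$.

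\begin{definition}
A pair $(R_1,\Req)$ with $0\le\Req\le R_1$ is \emph{achievable} if there are codes for which $H(W_1)/n\to R_1$, the receiver's average error probability tends to zero, and $\liminf H(W_1|Z)/n\ge\Req$. The closed set of achievable pairs is the \emph{capacity-equivocation region}. The \emph{secrecy capacity} is the largest $R$ such that $(R,R)$ is achievable.
\end{definition}

\begin{definition}
The \emph{equivocation at full capacity} $\Req^*$ is the largest $\Req$ such that $(C(a_1^2),\Req)$ is achievable.
\end{definition}

We use the following signal-to-noise ratios (SNRs):
\begin{equation}
s_1=a_1^2,\qquad s_2=\frac{a_2^2}{1+a_1^2},\qquad r_j=b_j^2,\qquad
z_1=\frac{r_1}{1+r_2},\qquad z_2=\frac{r_2}{1+r_1}.
\end{equation}
A receiver who decodes the helper first and the sender second sees $s_2$ and then $s_1$. The eavesdropper sees $X_j$ at SNR $r_j$ if the other input is known, and at SNR $z_j$ if it is treated as noise. Put
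\[
F_1=C(s_1)-C(z_1),\qquad F_2=C(s_2)-C(z_2).
\]

\subsection{Known Achievable Rate-Equivocation Regions}

We omit channel prefixing. For independent inputs, noise forwarding \cite{LE} achieves the rate $I(X_1;Y|X_2)$ with equivocation equal to the positive part of
\begin{equation}\label{eq:NF}
I(X_1;Y|X_2)-I(X_1;Z|X_2)+\big[\min\{I(X_2;Y),I(X_2;Z|X_1)\}-I(X_2;Z)\big]^+ .
\end{equation}
For Gaussian inputs of full power the rate is $C(s_1)$, and (\ref{eq:NF}) becomes
\begin{equation}\label{eq:FN}
\FN=C(s_1)-C(r_1)+\big[C(\min\{s_2,r_2\})-C(z_2)\big]^+ .
\end{equation}
Since $C(r_1)+C(z_2)=C(r_2)+C(z_1)$, we have $\FN=F_1$ when $r_2\le s_2$. Treating the helper as noise \cite{TLSP,MYP} achieves the rate $I(X_1;Y)$ with equivocation
\begin{equation}\label{eq:TIN}
[I(X_1;Y)-I(X_1;Z)]^+ .
\end{equation}
The layered region of \cite{MYP} is discussed in Section~\ref{sec:note}.

\section{The Equivocation at Full Capacity}\label{sec:corner}

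We start from a variant of the layered scheme of \cite{MYP}. Here $Q_1$ is the public layer and $Q_2$ is a time-sharing variable of the helper. The receiver decodes the helper before the public layer.

\begin{proposition}\label{prop:inner}
Consider a finite memoryless channel, or the $k$-fold extension of (\ref{eq:channel}) with $\E\|X_j\|^2<k$ and rates measured per $k$ uses. For every distribution $P_{Q_1X_1}P_{Q_2X_2}$, the pair $(I(X_1;Y|X_2),[R]^+)$ is achievable, where
\begin{equation}\label{eq:inner}
R=I(X_1;Y|X_2Q_1)+\min\{I(X_2;Y|Q_2),I(X_2;Z|X_1Q_2)\}-I(X_1X_2;Z|Q_1Q_2).
\end{equation}
\end{proposition}
{\it Proof:} See Appendix~\ref{app:ach}.\QED

We shall take $X_j$ Gaussian and let $Q_j$ be the residue of $X_j/\beta_j$ modulo a common lattice. Let $\pi_j=1/(1+s_j)$ be the receiver's mean-square error for $X_j$. The receiver can resolve the lattice points when $\beta_j^2\ge\pi_j$, and the resulting equivocation is
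\begin{equation}\label{eq:FL}
\FL=-\frac12\log\min_{\beta_1\ge\sqrt{\pi_1},\ \beta_2\ge\sqrt{\pi_2}}\Phi(\beta),\qquad
\Phi(\beta)=\beta_1^2+\beta_2^2+(b_1\beta_1-b_2\beta_2)^2 .
\end{equation}
To evaluate the minimum, put
\begin{equation}\label{eq:x}
g_j=b_j\sqrt{\pi_j},\qquad x_j=\pi_j+g_j^2-g_1g_2,\qquad
\tau=x_1+x_2=\pi_1+\pi_2+(g_1-g_2)^2 .
\end{equation}
Then
\begin{equation}\label{eq:cases}
\FL=\begin{cases}
F_1,& \text{if } x_2\le0,\\
F_2,& \text{if } x_1\le0,\\
-\frac12\log\tau,& \text{if } x_1>0\text{ and }x_2>0.
\end{cases}
\end{equation}
Indeed, $\Phi(\beta)\ge(1+z_1)\beta_1^2$, with equality at $\beta_2=b_1b_2\beta_1/(1+r_2)$. For $\beta_1=\sqrt{\pi_1}$ this point is feasible exactly when $x_2\le0$. The second case is symmetric. In the third case the convex function $\Phi$ has positive partial derivatives $2x_j/\sqrt{\pi_j}$ at $(\sqrt{\pi_1},\sqrt{\pi_2})$, where its value is $\tau$.

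\begin{theorem}\label{thm:main}
Let $F=\max\{0,\FN,\FL\}$. For all nonzero gains, $\Req^*\ge F$. Conversely:
\begin{itemize}
\item[(i)] If $r_1\le s_1$, then $\Req^*=F=\FN$.
\item[(ii)] If $F\ge\log2$, then $\Req^*=F$, except possibly when $r_1/s_1$ and $r_2/s_2$ both lie in the open interval $(1,4/3)$.
\item[(iii)] If $x_1\le0$, then $\Req^*\le\max\{F,C(1/s_1)\}$.
\item[(iv)] In all cases, $\Req^*\le\max\{F,\log2\}+\frac12\log\frac{17}{16}$.
\end{itemize}
\end{theorem}
{\it Proof:} See Appendix~\ref{app:ach} for achievability, and Appendices~\ref{app:lemmas} and~\ref{app:conv} for the converse.\QED

For example, let $a_1^2=15$, $a_2^2=240$ and $b_1=b_2=b$. The capacity is $2$ bits, $s_1=s_2=15$ and $\tau=1/8$. By (ii), $\Req^*$ is exactly $1.5$ bits for every $b^2\ge20$, whereas $\FN\le0$ for $b^2\ge127.5$. Thus, once $b^2\ge20$, reducing the eavesdropper's noise does not reduce the optimal equivocation at all. The value is strictly below both $F_1$ and $F_2$, so the converse has to treat the two codes jointly.

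\begin{corollary}\label{cor:high}
Let $a_j=\bar a_j\sqrt P$ and $b_j=\bar b_j\sqrt P$ with fixed nonzero $\bar a_j,\bar b_j$. Then
\[
\lim_{P\to\infty}\Req^*=\Big[\log\frac{|\bar a_1|}{|\bar b_1|}\Big]^+
+\Big[C\Big(\frac{\bar a_2^2}{\bar a_1^2}\Big)-C\Big(\frac{\bar b_2^2}{\bar b_1^2}\Big)\Big]^+ .
\]
\end{corollary}
{\it Proof:} If $|\bar b_1|\le|\bar a_1|$, take the limit in (\ref{eq:FN}) and use (i). Otherwise, note that $g_1$ has a positive finite limit and $g_2\to\infty$. So $x_1\le0$ for large $P$, and $F=[F_2]^+$. Now use (iii) and $C(1/s_1)\to0$.\QED

The limit is finite and continuous in the gains. In contrast, the secrecy capacity grows like $\frac14\log P$ for almost all gains \cite{XU}.

\begin{remark}\label{rem:burst}
The threshold in (ii) cannot be lowered below $1/2$ nat, or about $0.72$ bit. Fix $\nu\in(1,e)$, and take $r_1=Kr_2$, $s_1=\nu K$ and $s_2\ge r_2$. Let $r_2\to\infty$ and then $K\to\infty$, so that $F=F_1\to\frac12\log\nu$. Now let the helper use noise forwarding with power $1/\theta$ during a fraction $\theta=\nu/e$ of the time, and be silent otherwise. The sender keeps its full rate. The equivocation achieved tends to $\frac\theta2\log(\nu/\theta)=\nu/(2e)>\frac12\log\nu$.
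\end{remark}

\section{The Entire Region under Strong Interference}\label{sec:region}

When the receiver hears the helper well enough, the corner point determines the whole region.

\begin{theorem}\label{thm:region}
Suppose that $F_1\ge\log2$ and
\begin{equation}\label{eq:strong}
1+s_2\ \ge\ (1+s_1)\frac{(1+r_2)^2}{r_1r_2}.
\end{equation}
Then the capacity-equivocation region is
\[
\{(R_1,\Req):\ 0\le\Req\le R_1\le C(s_1),\ \Req\le F_1\}.
\]
In particular, the secrecy capacity is $C(a_1^2)-C\big(b_1^2/(1+b_2^2)\big)$.
\end{theorem}
{\it Proof:} Condition (\ref{eq:strong}) says that $x_2\le0$. So $(C(s_1),F_1)$ is achievable by (\ref{eq:cases}) and Theorem~\ref{thm:main}. For the other points, regard a code from Appendix~\ref{app:ach} as one use of a wire-tap channel from $W_1$ to the receiver's estimate $\hat W_1$ and to $Z$. With uniform input, $I(W_1;\hat W_1)/n$ approaches $C(s_1)$, and $[I(W_1;\hat W_1)-I(W_1;Z)]/n$ is asymptotically at least $F_1$. An outer wire-tap code \cite{CK} then gives the stated region.

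For the converse, $R_1\le C(s_1)$ is the point-to-point bound. Fano's inequality gives
\[
H(W_1|Z)\le I(W_1;a_1X_1+N_Y)-I(W_1;Z)+o(n).
\]
Normalize the inputs as at the start of Appendix~\ref{app:lemmas}, and apply Lemma~\ref{lem:two} with $V=(b_2X_2+N_Z)/\sqrt{1+r_2}$. The right side is at most $nF_1+o(n)$.\QED

For example, let $a_1^2=15$, $a_2^2=496$ and $b_1=b_2=b$ with $b^2\ge3$. The secrecy capacity is $C(15)-C(b^2/(1+b^2))$, which exceeds $1.5$ bits. For $b^2\ge496$, neither (\ref{eq:NF}) nor (\ref{eq:TIN}) is positive for Gaussian inputs of any powers.

\section{A Note on the Public Layer}\label{sec:note}

The role of $Q_1$ is the subject of \cite[Sec.~V]{MYP}. In Proposition~\ref{prop:inner} it can account for all of the equivocation. Suppose that $|b_j|\ge|a_j|$ for $j=1,2$, that $X_1$ is standard Gaussian, and that $Q_1$ is constant. The minimum mean-square error at SNR $t$ is at most $1/t$, so the I-MMSE relation \cite{GSV} gives $I(X_2;Y|Q_2)-I(X_2;Z|Q_2)\le[\frac12\log(s_2/z_2)]^+$ per channel use. Hence, for every $P_{Q_2X_2}$,
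\[
R\le\max\{C(s_1)-C(r_1),\ \log|a_2/b_2|\}\le0 .
\]
With the same Gaussian input and a lattice residue as $Q_1$, the example after Theorem~\ref{thm:main} reaches the optimal $1.5$ bits.

The decoding order in Proposition~\ref{prop:inner} matters. For a distribution $P_{Q_1X_1}P_{X_2}$, the region in \cite[Prop.~1 and Thm.~1]{MYP} contains every pair with $0\le\Req\le R_1$ and
\begin{align}
R_1&\le I(X_1;Y|X_2Q_1)+\min\{I(Q_1;Y|X_2),I(Q_1;Z|X_2)\},\label{eq:myp1}\\
\Req&\le I(X_1;Y|X_2Q_1)+\min\{I(X_2;Y|Q_1),I(X_2;Z|X_1)\}-I(X_1X_2;Z|Q_1).\label{eq:myp2}
\end{align}
The public layer is charged as if the helper had already been decoded, and the helper as if the public layer had been. The sum of the two rates can then exceed $I(Q_1X_2;Y)$.

\begin{proposition}\label{prop:counter}
There is a finite channel for which (\ref{eq:myp1})--(\ref{eq:myp2}) contain a pair that is not achievable.\footnote{We read the rate condition in \cite[Def.~1]{MYP} in its usual direction.}
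\end{proposition}
{\it Proof:} Measure information in bits. Let $X_1=(A,B)$, where $A$, $B$ and $X_2$ are binary, and let
\[
Y=(A\oplus X_2,\ B),\qquad Z=(A,\ B\oplus X_2).
\]
With independent uniform bits and $Q_1=A$, every mutual information in (\ref{eq:myp1})--(\ref{eq:myp2}) equals $1$. So the pair $(2,1)$ is included.

Now take any sequence of reliable codes. Since $(Z^n,X_2^n)$ determines $Y^n$, Fano's inequality gives $H(W_1|Z^n)\le H(X_2^n)+o(n)$. Also
\[
2n\ge H(Y^n)\ge I(W_1;Y^n)+H(Y^n|W_1X_1^n)=nR_1+H(X_2^n)-o(n).
\]
Therefore $R_1+\Req\le2$.\QED

If the helper's observation is constant, the same channel refutes the deaf-helper conjecture of \cite[App.~D]{MYP}. The additional constraint in that conjecture is then $\Req\le1$ bit, which $(2,1)$ satisfies.

\section{Conclusion}\label{sec:concl}

We have determined the equivocation at full capacity in the cases listed in Theorem~\ref{thm:main}, and its high-power limit for all nonzero gains. In these cases an optimal scheme is either noise forwarding or the layered scheme with a lattice residue as its public layer. Two cases remain open. One is the window in Theorem~\ref{thm:main}(ii), where we can only bound the gap by $0.044$ bit. The other is $r_1>s_1$ with $F$ below one bit, beyond what part (iii) covers. By Remark~\ref{rem:burst}, an answer there must allow for a bursty helper.

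\appendices

\section{Achievability}\label{app:ach}

\subsection{Proof of Proposition~\ref{prop:inner}}

\subsubsection{Codebook generation and encoding}
Fix $\epsilon>0$ and put
\begin{gather*}
R_{10}=[I(Q_1;Y|X_2)-\epsilon]^+,\qquad R_{11}=[I(X_1;Y|X_2Q_1)-\epsilon]^+,\\
R_2=[\min\{I(X_2;Y|Q_2),I(X_2;Z|X_1Q_2)\}-\epsilon]^+ .
\end{gather*}
All sequences have length $\ell$ and are drawn memorylessly. Draw $e^{\ell R_{10}}$ cloud centers from $P_{Q_1}$, and for each of them $e^{\ell R_{11}}$ codewords from $P_{X_1|Q_1}$. Draw one sequence from $P_{Q_2}$, and $e^{\ell R_2}$ helper codewords from $P_{X_2|Q_2}$. Call the resulting codebook $\mathcal B$. The message $W_1=(W_{10},W_{11})$ selects a cloud and a codeword in it. The helper selects $W_2$ uniformly. The message rate is within $2\epsilon$ of $I(X_1;Y|X_2)$.

\subsubsection{Decoding and analysis of reliability}
The receiver decodes $W_2$, then $W_{10}$, then $W_{11}$. Averaged over $\mathcal B$, the transmitted sequences are i.i.d.\ with the prescribed joint law. Each step is therefore single-user decoding at a rate that is zero or below the relevant mutual information, and its average error probability vanishes. For the same reason, $W_2$ can be decoded from $(Z^\ell,W_1)$.

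\subsubsection{Analysis of equivocation}
We have
\begin{align*}
H(W_1|Z^\ell\mathcal B)&\ge H(W_{11}|Z^\ell W_{10}\mathcal B)\\
&=H(W_{11}W_2)-I(W_{11}W_2;Z^\ell|W_{10}\mathcal B)-H(W_2|Z^\ell W_1\mathcal B)\\
&\ge\ell\,[R_{11}+R_2-I(X_1X_2;Z|Q_1Q_2)]-o(\ell).
\end{align*}
The last step uses Fano's inequality and the fact that $(W_{10},\mathcal B)$ determines the transmitted sequences $Q_1^\ell,Q_2^\ell$. The bound is at least $\ell(R-2\epsilon)-o(\ell)$. With probability tending to one, $\mathcal B$ has small error probability and, in the Gaussian case, meets the power constraints. The normalized equivocation is bounded, so some such codebook also attains the equivocation bound up to $o(\ell)$. Let $\epsilon\to0$.\QED

\subsection{Proof that $\Req^*\ge F$}

We use standard Gaussian inputs. To meet the strict power condition in Proposition~\ref{prop:inner}, one first shrinks all gains by a common factor and then lets it tend to one; $F$ and $C(s_1)$ are continuous in the gains. If $s_2>z_2$, constant $Q_1,Q_2$ give $R=\FN$. If $s_2\le z_2$, a silent helper gives $R=\FN$. It remains to achieve $\FL$.

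Let $\Lambda\subset\mathbb R^k$, $k\ge2$, be a lattice of covolume $v=(2\pi e)^{k/2}$. Let $G_t\sim\mathcal N(0,tI_k)$ have density $\gamma_t$, and define
\[
\phi(t)=H(G_t\,|\,G_t\bmod\Lambda)=\E\log\sum_{\lambda\in\Lambda}\frac{\gamma_t(G_t+\lambda)}{\gamma_t(G_t)}<\infty .
\]
Since $h(G_t\bmod\Lambda)\le\log v$,
\begin{equation}\label{eq:philow}
\phi(t)=h(G_t)-h(G_t\bmod\Lambda)\ge\tfrac k2\log t .
\end{equation}
Siegel's mean value theorem \cite{Siegel} states that $\sum_{\lambda\ne0}f(\lambda)$ has mean $v^{-1}\int f$ over a Haar-random lattice of covolume $v$, for every integrable $f\ge0$. So for $t\le1$, Jensen's inequality bounds the mean of $\phi(t)$ by
\[
\E\log\Big(1+\frac1{v\gamma_t(G_t)}\Big)\le\log2+\tfrac12\E\big|\|G_1\|^2-k\big|=O(\sqrt k).
\]
Fix $\beta$ attaining (\ref{eq:FL}). We can then choose $\Lambda$ with
\begin{equation}\label{eq:phiup}
\phi(\pi_1/\beta_1^2)+\phi(\pi_2/\beta_2^2)=O(\sqrt k).
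\end{equation}

Let $X_1,X_2\sim\mathcal N(0,I_k)$ and $Q_j=(X_j/\beta_j)\bmod\Lambda$. Given $Q_j$, the input $X_j$ is discrete with finite entropy. Expanding (\ref{eq:inner}) in entropies gives
\begin{align*}
R&=H(X_1X_2|ZQ_1Q_2)-H(X_1|YX_2Q_1)-\max\{H(X_2|YQ_2),H(X_2|ZX_1Q_2)\}\\
&\ge H(X_1|ZQ_1Q_2)-H(X_1|YX_2Q_1)-H(X_2|YQ_2).
\end{align*}
Given $(Y,X_2)$, the vector $X_1$ is Gaussian with covariance $\pi_1I_k$. Given $Y$, the vector $X_2$ is Gaussian with covariance $\pi_2I_k$. So the two subtracted entropies are the two terms in (\ref{eq:phiup}).

Let $S=X_1/\beta_1+X_2/\beta_2$. Then $(S,Q_1)$ determines $Q_2$. Given $Z$, each coordinate pair of $(X_1,X_2)$ is Gaussian with precision matrix $I+bb^{\mathsf T}$, where $b=(b_1,b_2)^{\mathsf T}$. Fixing $S$ confines it to a line with direction $(\beta_1,-\beta_2)$. So given $(Z,S)$, the vector $X_1/\beta_1$ is Gaussian with covariance $I_k/\Phi(\beta)$. By (\ref{eq:philow}),
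\[
H(X_1|ZQ_1Q_2)\ge H(X_1|ZSQ_1)=\phi(1/\Phi(\beta))\ge k\FL .
\]
Thus $R\ge k\FL-O(\sqrt k)$, while $I(X_1;Y|X_2)=kC(s_1)$. Let $k\to\infty$.\QED

\section{Comparing Arbitrary Interference with Gaussian Noise}\label{app:lemmas}

From here on, vectors lie in $\mathbb R^n$ with $n\ge2$. The letters $G,G'$ denote standard Gaussian vectors independent of everything else. We call $(X,V)$ a \emph{normalized pair} if $X$ and $V$ are independent, $\E\|X\|^2=\E\|V\|^2=n$, and $\E\langle X,V\rangle=0$. The inputs of any code may be assumed to form a normalized pair: subtract their means, and then add two orthogonal constant vectors of suitable lengths. This changes neither the optimal error probability nor any mutual information.

For $\E\|U\|^2=n$, let $D(U)=\frac n2\log(2\pi e)-h(U)\ge0$. This is the divergence of $U$ from the standard Gaussian. For $0\le q<1$ and $t\ge0$, put
\begin{equation}\label{eq:delta}
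\delta_U(q)=D(\sqrt q\,U+\sqrt{1-q}\,G),\qquad
I_U(t)=I(U;\sqrt t\,U+G)=nC(t)-\delta_U\Big(\frac t{1+t}\Big).
\end{equation}
Let $d$ denote the quadratic Wasserstein distance between laws. We use four published facts.

\begin{itemize}
\item[(F1)] \emph{Entropy power inequality} \cite{DCT}. For independent $U,V$ with finite entropies and second moments, and $0\le\lambda\le1$,
\[
h(\sqrt\lambda\,U+\sqrt{1-\lambda}\,V)\ge\lambda h(U)+(1-\lambda)h(V).
\]
Taking one summand Gaussian gives $\delta_U(\lambda q)\le\lambda\delta_U(q)$. So $\delta_U(q)/q$ and $\delta_U(q)$ are nondecreasing.
\item[(F2)] \emph{Talagrand's inequality} \cite{Tal}. If $\E\|U\|^2=n$, then $d(U,G)^2\le2D(U)$.
\item[(F3)] \emph{Continuity of entropy} \cite[Cor.~4]{PW}. If $\E\|U\|^2,\E\|V\|^2\le nP$ and $\sigma>0$, then
\[
|h(U+\sigma G)-h(V+\sigma G)|\le\sigma^{-2}\big(3\sqrt{n(\sigma^2+P)}+4\sqrt{nP}\big)\,d(U+\sigma G,V+\sigma G).
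\]
\item[(F4)] \emph{Concavity in the SNR matrix} \cite{PP,RPD}. For a finitely supported random vector $\xi$ of any dimension and independent standard Gaussian noise $N$, the map $M\mapsto I(\xi;M^{1/2}\xi+N)$ is concave on positive semidefinite matrices. (Its second derivative in a symmetric direction $A$ is $-\frac12\E\operatorname{tr}(A\Sigma A\Sigma)$, where $\Sigma$ is the posterior covariance.)
\end{itemize}

In the next two lemmas, $(X,V)$ is a normalized pair, and $W$ is a finite-valued random variable with $(W,X)$ independent of $V$.

\begin{lemma}\label{lem:one}
Let $0<u<s$ and $\rho=\sqrt{u/s}$. Then
\begin{align}
I(W;\sqrt sX+\rho V+\sqrt{1-\rho^2}\,G)-I(W;\sqrt uX+V)&\le n[C(s)-C(u)],\label{eq:one-a}\\
I(W;\sqrt sX+G)-I(W;\sqrt uX+V)&\le n[C(s)-C(u)]+\frac u{s-u}D(V).\label{eq:one-b}
\end{align}
\end{lemma}
{\it Proof:} For (\ref{eq:one-a}) let $V^*=V$. For (\ref{eq:one-b}) let $V^*$ be standard Gaussian and optimally coupled with $V$, with $(V,V^*)$ independent of $(W,X)$. Write $\E\|V-V^*\|^2=2n\eta$, so that $\E\langle V,V^*\rangle=n(1-\eta)$. Put
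\[
A=\sqrt uX+V,\qquad B=\sqrt sX+\rho V^*+\sqrt{1-\rho^2}\,G,\qquad \alpha=\rho\,\frac{1+s}{1+u}.
\]
A direct computation gives
\[
\tfrac1n\E\|B-\alpha A\|^2=\frac{1+s}{1+u}\,(1-\rho^2+2\rho^2\eta).
\]
By the Gaussian maximum entropy bound,
\begin{align*}
I(W;B)-I(W;A)\le I(W;B|A)&\le h(B-\alpha A)-h(\sqrt{1-\rho^2}\,G)\\
&\le n[C(s)-C(u)]+\frac{\rho^2}{1-\rho^2}\,n\eta .
\end{align*}
In the first case $\eta=0$. In the second, $n\eta\le D(V)$ by (F2).\QED

The next lemma removes the penalty in (\ref{eq:one-b}) when the two capacities differ by at least one bit.

\begin{lemma}\label{lem:two}
If $z>0$ and $C(s)-C(z)\ge\log2$, then
\[
I(W;\sqrt sX+G)-I(W;\sqrt zX+V)\le n[C(s)-C(z)].
\]
\end{lemma}
{\it Proof:} Let $\lambda=z/(1+z)$ and
\[
A=\sqrt\lambda X+\sqrt{1-\lambda}\,V,\quad T=\sqrt{1-\lambda}\,X-\sqrt\lambda V,\quad
A'=\frac{A+G'}{\sqrt2},\quad T'=\frac{T+G}{\sqrt2}.
\]
Here $A$ is a multiple of $\sqrt zX+V$. We first reveal $T'$ to an observer of $A$. The rotated vectors
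\[
X'=\sqrt\lambda A'+\sqrt{1-\lambda}\,T',\qquad V'=\sqrt{1-\lambda}\,A'-\sqrt\lambda T'
\]
are independent, with the laws of $(X+G)/\sqrt2$ and $(V+G)/\sqrt2$. Also $A'=\sqrt\lambda X'+\sqrt{1-\lambda}\,V'$. By data processing and (F1),
\[
h(T'|A)\le h(T'|A')=h(X')+h(V')-h(A')\le(1-\lambda)h(X')+\lambda h(V').
\]
Subtracting $h(G/\sqrt2)$, which is a lower bound on $h(T'|AW)$, gives
\begin{equation}\label{eq:gain}
I(W;T'|A)\le\tfrac n2\log2-\lambda\,\delta_V(1/2).
\end{equation}

From $(A,T')$ one can form
\[
2\sqrt\lambda A+\sqrt{1-\lambda}\,(T+G)=(1+\lambda)X+\sqrt{1-\lambda}\,(\sqrt\lambda V+G).
\]
This is a multiple of $\sqrt uX+\sqrt qV+\sqrt{1-q}\,G$, with $u=1+2z$ and $q=\lambda/(1+\lambda)\le1/2$. We have $uq=z$, and the hypothesis gives $s-u\ge2(1+z)$. Hence by (F1),
\[
\frac u{s-u}\,\delta_V(q)\le\frac{2uq}{s-u}\,\delta_V(1/2)\le\lambda\,\delta_V(1/2).
\]
Now (\ref{eq:one-b}) and data processing give
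\[
I(W;\sqrt sX+G)\le I(W;AT')+n[C(s)-C(u)]+\lambda\,\delta_V(1/2).
\]
Combine this with (\ref{eq:gain}) and $C(u)=C(z)+\frac12\log2$.\QED

\section{Proof of the Converse in Theorem~\ref{thm:main}}\label{app:conv}

Fix a sequence of codes with rate tending to $C(s_1)$, vanishing error probability, and normalized inputs. Write $I_j$ and $\delta_j$ for $I_{X_j}$ and $\delta_{X_j}$. By the chain rule, the following three expressions are equal:
\begin{align}
\mathcal E&=I_1(s_1)-I(X_1;Z)\label{eq:E1}\\
&=I_1(s_1)-I_1(r_1)+I_2(r_2)-I(X_2;Z)\label{eq:E2}\\
&=I_1(s_1)+I_2(r_2)-I(X_1X_2;Z).\label{eq:E3}
\end{align}

\subsection{Consequences of Operating at Capacity}

\begin{lemma}\label{lem:rigid}
The following hold.
\begin{itemize}
\item[(a)] $\delta_1(q)=o(n)$ for $q\le s_1/(1+s_1)$. For fixed reals with $w_3\ne0$ and $w_1^2\le s_1w_3^2$,
\[
h(w_1X_1+w_2X_2+w_3G)=h\Big(w_2X_2+\sqrt{w_1^2+w_3^2}\,G\Big)+o(n).
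\]
\item[(b)] $I_2(t)\le I_2(s_2)+o(n)$ for every fixed $t$.
\item[(c)] $H(W_1|Z)\le\mathcal E+o(n)$.
\end{itemize}
\end{lemma}
{\it Proof:} By Fano's inequality, $I(W_1;Y)=nC(s_1)+o(n)$. Both $I(W_1;Y|X_2)$ and $I(X_1;Y)$ lie between $I(W_1;Y)$ and $I(X_1;Y|X_2)=I_1(s_1)\le nC(s_1)$. So all of these quantities equal $nC(s_1)+o(n)$.

(a) The first claim follows from (\ref{eq:delta}) and the monotonicity of $\delta_1$. By (F2), $w_1X_1+w_3G$ is then at distance $o(\sqrt n)$ from $\sqrt{w_1^2+w_3^2}\,G$. Adding the independent vector $w_2X_2$ does not increase the distance. Apply (F3).

(b) By (a), $I(X_2;Y)=I_2(s_2)+o(n)$. Moreover,
\[
I_2(a_2^2)-I(X_2;Y)=I(X_1;Y|X_2)-I(X_1;Y)=o(n).
\]
So $I_2$ increases by $o(n)$ between $s_2$ and the strictly larger $a_2^2$. It is nondecreasing and, by (F4), concave. This gives (b).

(c) The function $t\mapsto I(X_1;\sqrt tX_1+G|W_1)$ is nondecreasing and concave, and it vanishes at $0$. At $t=s_1$ it equals $I(X_1;Y|X_2)-I(W_1;Y|X_2)=o(n)$. It is therefore $o(n)$ at $t=r_1$ as well, and so $I(X_1;Z|W_1)\le I(X_1;Z|W_1X_2)=o(n)$. Finally,
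\[
H(W_1|Z)=H(W_1)-I(X_1;Z)+I(X_1;Z|W_1),\qquad H(W_1)=I_1(s_1)+o(n).
\]
This proves (c).\QED

\subsection{Case 1: $r_1\le s_1$}

By (\ref{eq:delta}) and the monotonicity of $I_j$ and $\delta_j$, we have $I_j(t)-I_j(t')\le n[C(t)-C(t')]^+$ for all $t,t'\ge0$. Lemma~\ref{lem:rigid}(a) gives $I(X_2;Z)=I_2(z_2)+o(n)$. Lemma~\ref{lem:rigid}(b) gives $I_2(r_2)\le I_2(\min\{s_2,r_2\})+o(n)$. Substituting in (\ref{eq:E2}) yields $\mathcal E\le n\FN+o(n)$. This proves (i), and with it (ii)--(iv) in this case.

\subsection{Case 2: $r_1>s_1$}

\subsubsection{Treating one code as interference}
By (\ref{eq:E2}) and Lemma~\ref{lem:rigid}(b),
\begin{equation}\label{eq:E4}
\mathcal E\le I_2(s_2)-I(X_2;Z)+o(n).
\end{equation}
For $\{i,j\}=\{1,2\}$, the output $Z$ is a multiple of $\sqrt{z_j}X_j+V_i$, where $V_i=(b_iX_i+N_Z)/\sqrt{1+r_i}$. Choose $s\ge s_j$ with $C(s)-C(z_j)=\max\{F_j,\log2\}$, and apply Lemma~\ref{lem:two} with $W=X=X_j$ and $V=V_i$. Using (\ref{eq:E1}) for $j=1$ and (\ref{eq:E4}) for $j=2$, we get
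\begin{equation}\label{eq:single}
\Req^*\le\max\{\log2,\ \min\{F_1,F_2\}\}.
\end{equation}

For (iii), choose instead $s\ge s_2$ with $C(s)-C(z_2)=\max\{F_2,C(1/s_1)\}$. Then
\[
\rho^2=\frac{z_2}s\le\frac{1+z_2}{1+s}\le\frac{s_1}{1+s_1}.
\]
So Lemma~\ref{lem:rigid}(a) gives $I(X_2;\sqrt sX_2+\rho V_1+\sqrt{1-\rho^2}\,G)=I_2(s)+o(n)$. By (\ref{eq:one-a}) and (\ref{eq:E4}), $\Req^*\le\max\{F_2,C(1/s_1)\}$. If $x_1\le0$, then $F_2=\FL\le F$, and (iii) follows.

If $r_2\le s_2$, then $F\ge\FN=F_1$. If $x_1\le0$ or $x_2\le0$, then $F\ge\min\{F_1,F_2\}$ by (\ref{eq:cases}). In these situations (\ref{eq:single}) proves (ii) and (iv). For the rest of the proof we assume
\begin{equation}\label{eq:rest}
r_j>s_j\quad\text{and}\quad x_j>0,\qquad j=1,2 .
\end{equation}
Put $c=g_1g_2$ and $m_\pm=c\pm x_1x_2/\tau$. From (\ref{eq:x}),
\begin{gather}
c+x_j=\pi_j+g_j^2=\frac{1+r_j}{1+s_j}=m_++\frac{x_j^2}\tau>1,\label{eq:id1}\\
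\tau m_+=(c+x_1)(c+x_2)-c^2=\pi_1\pi_2(1+r_1+r_2).\label{eq:id2}
\end{gather}

\subsubsection{Treating the two codes jointly}
We reveal a second observation to the eavesdropper. Its direction is chosen so that the resulting SNR matrix is an average of two matrices, one suited to each decoding order.

\begin{lemma}\label{lem:joint}
If (\ref{eq:rest}) holds, $\tau\le1/4$ and $m_-\ge1$, then $\mathcal E\le-\frac n2\log\tau+o(n)$.
\end{lemma}
{\it Proof:} Put $p_j=\pi_j/\tau$, so that $p_1+p_2\le1$. Since $\pi_j\le1/4$, we have $s_j\ge3$. Define
\[
\bar Z=\frac Z{\sqrt{1+r_1+r_2}},\qquad
T=\frac{\sqrt{\pi_1}X_1-\sqrt{\pi_2}X_2-(g_1-g_2)N_Z}{\sqrt\tau},
\]
and let $Z'=(\bar Z+G')/\sqrt2$ and $T'=(T+G)/\sqrt2$. The coefficient vectors of $\bar Z$ and $T$ in terms of $(X_1,X_2,N_Z)$ are orthonormal. Let $\zeta=b_2/\sqrt{1+r_1+r_2}$ be the coefficient of $X_2$ in $\bar Z$, and put
\[
\omega=\zeta^2+p_2\le1,\qquad \kappa=\frac{\delta_2(\omega/2)}{\omega/2}\ge0 .
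\]
By (F1), $\delta_2(q)\le q\kappa$ for all $q\le\omega/2$.

\emph{Step 1: the information in $T'$.}
The vector $A=(\zeta Z'-\sqrt{p_2}\,T')/\sqrt\omega$ is one component of a rotation of $(Z',T')$. Both components have second moment $n$, so
\[
h(T'|Z)\le h(T'|Z')\le\tfrac n2\log(2\pi e)-D(A)+D(Z').
\]
The squared coefficient of $X_2$ is $\omega/2$ in $A$ and $\zeta^2/2$ in $Z'$. In both vectors, the squared coefficient of $X_1$ is at most $1/2$ and the Gaussian part has variance at least $1/2$. Hence Lemma~\ref{lem:rigid}(a) applies, and
\[
D(A)-D(Z')=\delta_2(\omega/2)-\delta_2(\zeta^2/2)+o(n)\ge\tfrac12p_2\kappa+o(n).
\]
Since $T$ is a function of $(X_1,X_2,Z)$,
\begin{equation}\label{eq:step1}
I(X_1X_2;T'|Z)=h(T'|Z)-h(G/\sqrt2)\le\frac n2\log2-\frac{\pi_2\kappa}{2\tau}+o(n).
\end{equation}

\emph{Step 2: splitting the SNR matrix.}
Let $\xi_j=X_j/\sqrt{\pi_j}$ and $\xi=(\xi_1,\xi_2)$. For a $2\times2$ positive semidefinite $M$, let $\mathcal I(M)=I(\xi;M^{1/2}\xi+N)$, where $M$ acts at each of the $n$ coordinates and $N$ is standard Gaussian. We have
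\[
Z=g_1\xi_1+g_2\xi_2+N_Z,\qquad \sqrt\tau\,T+(g_1-g_2)Z=x_1\xi_1-x_2\xi_2 .
\]
So $(Z,T')$ is equivalent to $\big(Z,\ (x_1\xi_1-x_2\xi_2)/\sqrt\tau+G\big)$. It follows that $I(X_1X_2;ZT')=\mathcal I(M)$, where
\[
M=\begin{pmatrix}g_1^2+x_1^2/\tau&m_-\\ m_-&g_2^2+x_2^2/\tau\end{pmatrix}.
\]
Because $g_j^2+x_j^2/\tau=m_-+2x_j-\pi_j$, we have $M=\frac{x_1}\tau M_1+\frac{x_2}\tau M_2$ with
\[
M_1=\begin{pmatrix}m_-+2\tau-\pi_1&m_-\\ m_-&m_--\pi_2\end{pmatrix},\qquad
M_2=\begin{pmatrix}m_--\pi_1&m_-\\ m_-&m_-+2\tau-\pi_2\end{pmatrix}.
\]
The diagonal entries are positive. Since $2\tau-\pi_1\ge2\pi_2$,
\[
\det M_1=(2\tau-\pi_1)(m_--\pi_2)-m_-\pi_2\ge\pi_2(m_--2\pi_2)>0 .
\]
Thus $M_1$ is positive definite, and by symmetry so is $M_2$. By (F4),
\begin{equation}\label{eq:step2}
I(X_1X_2;ZT')\ge\min\{\mathcal I(M_1),\mathcal I(M_2)\}.
\end{equation}

\emph{Step 3: the two decoding orders.}
Represent the observation with matrix $M_1$ as $O=M_1\xi+M_1^{1/2}N$. Since $m_-\ge1$,
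\[
I(X_2;O|X_1)=I_2\big((m_--\pi_2)/\pi_2\big)\ge I_2(s_2).
\]
The difference of the two components of $O$ has the form
\[
(2\tau-\pi_1)\xi_1+\pi_2\xi_2+\sqrt{2\tau-\pi_1-\pi_2}\,G .
\]
This is a multiple of $\sqrt uX_1+\sqrt qX_2+\sqrt{1-q}\,G$, where
\[
u=\frac{2\tau-\pi_1}{\pi_1}<s_1,\qquad q=\frac{\pi_2}{2\tau-\pi_1}=\frac{p_2}{2-p_1}.
\]
By (\ref{eq:one-b}) and data processing,
\[
I(X_1;O)\ge I_1(s_1)+\frac n2\log(2\tau)-\frac{2\tau-\pi_1}{1-2\tau}\,\delta_2(q).
\]

We check that $q\le\omega/2$. By (\ref{eq:id1}), $g_2^2>3/4$ and $m_+\le\pi_2+g_2^2\le2g_2^2$. So (\ref{eq:id2}) gives $\zeta^2=p_1g_2^2/m_+\ge p_1/2$, and
\[
(2-p_1)\,\omega\ge(2-p_1)(p_2+p_1/2)=2p_2+p_1(1-p_2-p_1/2)\ge2p_2 .
\]
Hence $\delta_2(q)\le q\kappa$, and
\begin{equation}\label{eq:step3}
\mathcal I(M_1)\ge I_1(s_1)+I_2(s_2)+\frac n2\log(2\tau)-\frac{\pi_2\kappa}{1-2\tau}.
\end{equation}
For $M_2$, exchange the indices. The penalty from (\ref{eq:one-b}) is then a constant times $\delta_1(p_1/(2-p_2))$. Since $p_1/(2-p_2)\le1/2$, this is $o(n)$ by Lemma~\ref{lem:rigid}(a). So $\mathcal I(M_2)$ also satisfies (\ref{eq:step3}), up to $o(n)$.

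Finally, combine (\ref{eq:E3}), Lemma~\ref{lem:rigid}(b) and (\ref{eq:step1})--(\ref{eq:step3}):
\[
\mathcal E\le-\frac n2\log\tau+\pi_2\kappa\Big(\frac1{1-2\tau}-\frac1{2\tau}\Big)+o(n).
\]
The middle term is nonpositive because $\tau\le1/4$.\QED

\subsubsection{Completion of the proof}
Let $x=\min\{x_1,x_2\}$ and $\mu=\min\{1,m_+\}$. Since $x^2/\tau\le x_1x_2/\tau\le m_+$, (\ref{eq:id1}) gives $m_+>1/2$. So $1/2<\mu\le1$. Under (\ref{eq:rest}), equations (\ref{eq:FN}) and (\ref{eq:id2}) give $[\FN]^+=[-\frac12\log(\tau m_+)]^+$. Together with (\ref{eq:cases}), this gives
\begin{equation}\label{eq:Ffinal}
e^{2F}=\max\{1,\ 1/(\mu\tau)\}.
\end{equation}

For (iv), let $L=\max\{4,e^{2F}\}$. By (\ref{eq:id2}), $e^{2F_j}=(c+x_i)/(\tau m_+)$ for $\{i,j\}=\{1,2\}$. Using (\ref{eq:id1}) and $x\le\tau/2$,
\[
e^{2\min\{F_1,F_2\}}=\frac1\tau+\frac{x^2}{\tau^2m_+}\le\frac1\tau+\frac1{4\mu}
\le\Big(\mu+\frac1{16\mu}\Big)L\le\frac{17}{16}L .
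\]
With (\ref{eq:single}), this proves (iv).

For (ii), suppose $F\ge\log2$, so that $\mu\tau\le1/4$ by (\ref{eq:Ffinal}). If $m_-\ge1$, then $\mu=1$, and Lemma~\ref{lem:joint} gives $\Req^*\le-\frac12\log\tau=F$.

Suppose instead that $m_-<1$. We have
\[
c+x_j=m_-+x_j+x_1x_2/\tau\le m_-+\tau<\mu+\tau .
\]
Since $\pi_j\le\tau\le1/(4\mu)$,
\[
g_j^2+\tfrac43\pi_j=c+x_j+\tfrac13\pi_j<\mu+\tfrac43\tau\le\mu+\frac1{3\mu}\le\frac43 .
\]
As $r_j/s_j=g_j^2/(1-\pi_j)$, this says that $r_j/s_j<4/3$ for $j=1,2$. Both ratios exceed $1$ by (\ref{eq:rest}), so the channel lies in the excepted window. This proves (ii).\QED

\end{document}
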